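# Accession, Withdrawal, and Tipping: When Climate Coalitions Unravel and Warnings Backfire

Claude

*Autonomous unpublished manuscript*

**Abstract.** We solve two infinite-horizon climate games in which regions may join or leave a coalition at any instant, foresee later changes in membership, and face a tipping hazard that rises with temperature. The first has finitely many identical regions, small membership benefits, and suitably bounded marginal damages. Under a condition on the hazard, it generically has exactly one regular symmetric Markov equilibrium. Warming, the threat of tipping, and its occurrence each weakly reduce expected membership, and the hazard condition is sharp for the last effect. The second game has a continuum of heterogeneous regions, quadratic damages, constant incentive rates, and no transfers. Its Markov equilibrium is unique, and the coalition consists of the least carbon-intensive regions. If the hazard condition holds and the tipping loss is not too small, then beyond a finite temperature, knowledge of the threat raises emissions, brings tipping forward, and makes every region strictly worse off at every later date.

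---

Membership in a climate agreement is revocable. Canada left the Kyoto Protocol, and the United States has both left and rejoined the Paris Agreement. A government that values a ton of carbon must therefore consider who will still be cooperating in the warmer world that the ton helps to create. That valuation in turn determines who cooperates today.

Cai, Cui, Duan, and Zhu (2025), henceforth CCDZ, study coalitions in a differential game with membership benefits and stochastic tipping. In their simulations the stable coalition shrinks with warming, advanced regions form its core, and the threat of tipping raises global emissions. Their theorems concern emissions under a given coalition. Their value functions treat each coalition as permanent, so regions do not anticipate the exits that the simulations produce. They note that an endogenous path of accession and withdrawal lies outside their analysis. We derive that path.

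The stability concept comes from d'Aspremont et al. (1983), Carraro and Siniscalco (1993), and Barrett (1994). Static models show that outside inducements enlarge coalitions, and that they lose force as the required abatement grows (Hoel and Schneider 1997; Nordhaus 2015). Rubio and Casino (2005) add a pollution stock but fix membership. Battaglini and Harstad (2016), Karp and Sakamoto (2021), and Kováč and Schmidt (2021) allow repeated participation decisions, in settings where the stock does not drive participation incentives. Grabisch et al. (2026) review this literature.

The closest earlier work is Rubio and Ulph (2007). They let identical countries revise membership every period and, using a quadratic approximation of the value function, find that membership falls as the stock rises. Nkuiya (2012) and Laukkanen and Pavlova (2017) study related models numerically. We borrow Rubio and Ulph's random assignment of members. The obstacle to an exact solution is that payoffs jump whenever coalition size changes, and these jumps feed back into the shadow cost of carbon. We know of no earlier theorem giving existence, uniqueness, and monotone membership for the exact game, with or without tipping.

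Barrett (2013) and Nkuiya, Marrouch, and Bahel (2015) examine treaties under catastrophe risk. Na and Shin (1998) and Kolstad and Ulph (2008) show that learning can lower expected welfare in one-shot treaty games. Our result on warnings holds region by region and date by date, and information changes the timing of the catastrophe itself. There are four findings.

*Warming and tipping erode the coalition.* With identical regions (Assumption 1), suppose that the slope of the hazard times its threshold does not exceed the discount rate. Then there is exactly one regular equilibrium, and expected membership never rises along any sample path. If the inequality fails, tipping can enlarge the coalition.

*Exit is gradual.* In that equilibrium, each loss of a member passes through an interval of temperatures on which coalition size is random and the shadow cost of carbon is constant.

*Carbon intensity determines the core.* With a continuum of heterogeneous regions (Assumption 2), the equilibrium is unique. Members are the regions with the highest benefit per unit of emissions, and their mass is of order $1/T$ at temperature $T$.

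*A warning can harm everyone.* In the heterogeneous economy, under the same hazard condition and a lower bound on the tipping loss, there is a finite temperature beyond which an accurate warning accelerates warming and lowers every region's payoff.

Section I sets out the model, Section II states the results, and Section III concludes. The appendices contain the proofs.

## I. Model

### A. Principal Assumptions

The primitives follow CCDZ. Regions discount at rate $r>0$, and there are no transfers.

**Emissions and Benefits:** Emissions $q$ give region $i$ the benefit $\pi_i(q)=\alpha_iq-\frac12\beta_iq^2$, with $\alpha_i,\beta_i>0$. A member's benefit is multiplied by $1+\tau$, where $\tau$ is the *connection rate*.

**Temperature and Damages:** Temperature starts at $T_0>0$ and obeys $\dot T=\lambda Q$, where $\lambda>0$ and $Q$ is global emissions. Damages $D_i(T)$ are convex and $C^1$, with $D_i(0)=0<D_i(T_0)$.

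**Tipping:** A single event multiplies damages permanently by $1+\ell$, with $\ell>0$. Its hazard rate is $H(T)=\chi\max(0,T-\underline T)$, with $\chi>0$. Several results use the condition
$$\chi\underline T\le r. \tag{H}$$

**Coalition Formation:** At every instant each region chooses whether to be a member. Current members choose their current emissions jointly, and nonmembers choose individually. Nobody can commit to future membership or emissions.

### B. Decisions under Tipping

The climate state $J$ is "no" if tipping is impossible, "pre" if it is possible but has not occurred, and "tip" if it has occurred. Let $V_i^J(T)$ be region $i$'s expected discounted payoff, including all future changes in membership. Define the shadow cost of emissions and the loss from tipping by
$$p_i^J=-\lambda (V_i^J)',\qquad \Delta_i=V_i^{\rm pre}-V_i^{\rm tip}.$$
It is convenient to replace the value functions by
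$$y_i^{\rm no}=-rV_i^{\rm no}-D_i,\qquad y_i^{\rm tip}=-rV_i^{\rm tip}-(1+\ell)D_i,\qquad y_i^{\rm pre}=-rV_i^{\rm pre}-D_i-H\Delta_i. \tag{1}$$
If $u_i^J$ denotes the flow benefit, the Hamilton–Jacobi–Bellman (HJB) equation in each state is
$$-y_i^J=u_i^J-p_i^JQ^J. \tag{2}$$
Current choices affect only the right side of (2). At each instant the regions therefore play a *stage game* with payoffs $u_i-p_iQ$. A coalition is stable if, in that game, no member gains by leaving and no nonmember gains by joining.

### C. Coalition Stability with Identical Regions

There are $n\ge4$ identical regions. As in CCDZ, the connection rate is proportional to coalition size: $\tau_m=\bar\tau m/n$ for $m\ge2$. Noncooperation is identified with $m=1$, and $\tau_1=0$. Put
$$e_m=\frac{m^2}{1+\tau_m},\qquad \Lambda_m=2e_{m-1}-e_m+1,\qquad \hat p_m=\alpha\sqrt{\tau_m/\Lambda_m}\quad(3\le m\le n),$$
and set $\hat p_2=\infty$, $\hat p_{n+1}=0$, and $\bar p=\alpha/6$.

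**Assumption 1.** *The connection rate satisfies $0<\bar\tau\le0.04$. The limit $d=\lim_{T\to\infty}D'(T)$ satisfies $\lambda(1+\ell)d/r<\bar p$. Neither $\lambda d/r$ nor $\lambda(1+\ell)d/r$ equals any $\hat p_m$.*

A public lottery proposes a stable coalition, with all coalitions of a given size equally likely. Flow payoffs and the drift of temperature are averaged over this lottery, as with relaxed controls. Let $h_m(p)$ be the average stage payoff across regions when the coalition has size $m$ and the shadow cost is $p$.

A **regular equilibrium** consists of Lipschitz value functions $V^J$, common to all regions, with $0\le p^J\le\bar p$, and of lotteries over the sizes that are stable at $p^J(T)$, such that (2) holds in expectation for almost every $T\ge T_0$. Write $m^J(T)$ for expected coalition size. Throughout, we identify equilibria that agree almost everywhere.

Regularity plays the role that linear strategies play in linear-quadratic games. It sets aside equilibria sustained by very high shadow costs or by jumps in value (compare Dockner and Long 1993; Jaakkola and Wagener 2026). Our equilibrium values are $C^1$, so integrating the stage inequalities shows that no plan of deviations with bounded emissions and $T\ge T_0$ is profitable, whatever its duration.

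**Lemma 1.** *Let $0<\bar\tau\le0.04$.*

1. *The thresholds satisfy $0<\hat p_n<\dots<\hat p_3$ and $\hat p_n<\bar p$. At a shadow cost $p\ge0$, size $m$ is stable exactly when $m\ge2$ and $\hat p_{m+1}\le p\le\hat p_m$.*
2. *For $m\ge3$, $h_m(\hat p_m)>h_{m-1}(\hat p_m)$.*
3. *Consider pairs consisting of a shadow cost in $[0,\bar p]$ and a lottery over the sizes stable at that cost. The negative of the expected stage payoff maps these pairs one-to-one onto an interval $[y_0,y_1]$. On this interval, the shadow cost $\mathcal P(y)$ is Lipschitz and nondecreasing, and expected size $M(y)$ is continuous and nonincreasing. The only intervals on which $\mathcal P$ is constant are those where it equals some $\hat p_m$.*

*Proof.* See Appendix A.2.

### D. Coalition Stability with Heterogeneous Regions

**Assumption 2.** *There is a continuum of regions $i\in[0,1]$, with $D_i(T)=\frac12\rho_iT^2+\eta_iT$ and $\rho_i>0$. The parameters are continuous in $i$, and $\alpha_i$ is $C^1$ with a strictly negative derivative. Members receive a constant connection rate $\tau\ge0$. Nonmembers lose a constant fraction $\sigma\in[0,1)$ of their benefit through sanctions, and $\tau+\sigma>0$.*

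A single region cannot affect temperature, so a nonmember emits $\alpha_i/\beta_i$. The coalition equates each member's marginal benefit to a carbon price $c$, which is the integral of its members' shadow costs. Put
$$g_i=\frac1{(1+\tau)\beta_i},\qquad b_i=\frac{(\tau+\sigma)\alpha_i^2}{2\beta_i},\qquad \kappa_i=\alpha_i\sqrt{(1+\tau)(\tau+\sigma)}.$$
A member abates $g_ic$, and membership is worth $b_i-g_ic^2/2$. Region $i$ therefore joins when $c\le\kappa_i$. The stable coalition is $[0,x(c)]$, where $x(c)=1$ for $c\le\kappa_1$ and $\kappa_{x(c)}=c$ otherwise. Measuring benefits net of a nonmember's constant benefit, we have
$$u_i=s_i(c):=\max\Big(0,\,b_i-\tfrac12g_ic^2\Big),\qquad Q(c)=A-c\int_0^{x(c)}g_i\,di,\qquad A=\int_0^1\frac{\alpha_i}{\beta_i}\,di.$$
Let $\varepsilon=\sqrt{(\tau+\sigma)/(1+\tau)}<1$. Since $g_i\kappa_i=\varepsilon\alpha_i/\beta_i$, emissions satisfy $(1-\varepsilon)A\le Q\le A$.

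A **Markov equilibrium** is a triple of measurable price rules $c^J:[T_0,\infty)\to[0,\kappa_0]$ whose expected discounted payoffs satisfy
$$c^J(T)=\int_0^{x(c^J(T))}p_i^J(T)\,di\qquad\text{for almost every }T. \tag{3}$$
Write $x^J=x(c^J)$ and $Q^J=Q(c^J)$.

A higher price deepens members' abatement but reduces their number. Near $\kappa_0$ the second effect dominates, because $Q'(\kappa_0)=\kappa_0g_0|x'(\kappa_0)|>0$. Let $c^*\in[\kappa_1,\kappa_0)$ be the smallest price such that $Q$ is strictly increasing on $[c^*,\kappa_0]$.

Theorem 4 uses two further conditions:
$$(1+\ell)(1-\varepsilon)\ge1, \tag{L}$$
$$\frac{D_i'(T)}{\int_0^1D_j'(T)\,dj}\ \ge\ \frac{\varepsilon}{1-\varepsilon}\cdot\frac{\alpha_i/\beta_i}{A}\qquad\text{for all }i. \tag{S}$$
The first bounds the tipping loss from below. The second requires that no region's share of marginal damages be too small relative to its share of unabated emissions.

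## II. Results

### A. Parametrization

CCDZ use $r=0.03$, $\chi=0.007$, $\underline T=2$, $\ell=1$, $\lambda=0.0021$, and a connection rate of $0.6\%$. Condition (H) then reads $0.014\le0.03$. For a region with their average parameters, the bound on $d$ allows damages to be quadratic up to $70^\circ$C and linear thereafter.

Without sanctions, $\varepsilon/(1-\varepsilon)\approx0.084$, so (L) holds for $\ell\ge0.084$. Among their twelve regions, the smallest ratio of damage share to emissions share for $T\ge2$ is about $0.17$, roughly twice what (S) requires. These figures indicate the strength of our conditions. Our theorems do not cover the game with twelve large heterogeneous regions.

### B. Coalition Dynamics with Identical Regions

**Theorem 1.** *Under Assumption 1 and (H), there is exactly one regular equilibrium. Its value functions are $C^1$, its expected coalition sizes are continuous, and:*

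1. *In each climate state, $p^J$ is nondecreasing and $m^J$ is nonincreasing in temperature.*
2. *At every temperature, $m^{\rm tip}\le m^{\rm pre}\le m^{\rm no}$. Hence expected membership never rises along any sample path.*
3. *Among parameters satisfying these hypotheses, $m^{\rm pre}(T)$ is nonincreasing in $\ell$ and in $\chi$.*

*If (H) fails, there are a linear damage function satisfying Assumption 1 and an initial temperature for which the regular equilibrium exists, is unique, and has $m^{\rm pre}(T_0)<m^{\rm tip}(T_0)$.*

*Proof.* See Appendix B.1.

Tipping raises marginal damages, but it also removes the motive to avoid tipping. For the grand coalition, Theorem 2(ii) of CCDZ expresses the net effect through the unknown value functions. Condition (H) signs it from primitives. Unlike in their Theorem 2(i), nothing jumps at $\underline T$ here, because regions price the threat before the hazard becomes positive.

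**Theorem 2.** *Under Assumption 1 and (H), suppose that $m^J$ falls from at least $m$ to at most $m-1$. Then sizes $m$ and $m-1$ both have positive probability on a temperature interval of length at least*
$$\frac{\lambda\,[h_m(\hat p_m)-h_{m-1}(\hat p_m)]}{r\hat p_m}>0.$$
*On this interval the shadow cost equals $\hat p_m$. Expected global emissions are nondecreasing on it and rise in total by $(e_m-e_{m-1}-1)\hat p_m/\beta>0$.*

*Proof.* See Appendix B.2.

To see why an abrupt exit is impossible, suppose that one were scheduled at some temperature. Just before it, abatement has the extra merit of postponing the exit. Just after it, that motive is gone and the shadow cost drops, so the region that left wants to return. Equilibrium resolves this with a phase of randomization, which is a sliding motion in the sense of Filippov (1988).

### C. Regional Heterogeneity

**Theorem 3.** *Under Assumption 2, there is exactly one Markov equilibrium, and its price rules are continuous.*

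1. *In every climate state the coalition consists of the regions with the highest $\alpha_i$. Its mass satisfies $k/T\le x^J(T)\le K/T$ for some constants $k,K>0$.*
2. *The prices $c^{\rm no}$ and $c^{\rm tip}$ are strictly increasing. In these two states, a region that leaves never returns.*
3. *The temperature $T^*=\min\{T\ge T_0:c^{\rm no}(T)\ge c^*\}$ is finite. A temperature $T\ge T_0$ satisfies $T\ge T^*$ whenever $\lambda\int_0^{x(c^*)}D_i'(T)\,di\ge rc^*$.*

*Proof.* See Appendix B.3.

Without abatement, a region's benefit per unit of emissions is $\alpha_i/2$. The order of exit thus depends on carbon intensity alone, while vulnerability affects the timing. This suggests an explanation for the core that CCDZ find: their four advanced regions have the four largest calibrated values of $\alpha_i$.

### D. The Value of a Warning

Compare two worlds with the same physical hazard and the same starting temperature. In the *warned* world, regions know the hazard and follow $c^{\rm pre}$. In the *unwarned* world, they believe that tipping is impossible and follow $c^{\rm no}$. Both worlds follow $c^{\rm tip}$ after the event.

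**Theorem 4.** *Suppose that Assumption 2, (H), and (L) hold.*

1. *At every $T\ge T^*$,*
$$x^{\rm tip}<x^{\rm pre}<x^{\rm no}\qquad\text{and}\qquad Q^{\rm no}<Q^{\rm pre}<Q^{\rm tip}.$$
2. *From any starting temperature $T\ge T^*$, the two worlds can be placed on one probability space so that the following holds almost surely. The warned world tips strictly earlier, and at every date $t>0$ it is strictly hotter and gives every region a strictly lower flow payoff.*
3. *If (S) also holds for all $T\ge T^*$, then beyond $T^*$ membership strictly falls and global emissions strictly rise along every sample path.*

*Proof.* See Appendix B.4.

The warning leads current members to choose a higher carbon price. Beyond $c^*$, the resulting exits add more emissions than the remaining members remove. Each coalition chooses optimally given its membership, and each region chooses optimally given the price, yet all regions lose. No constant mix of connection and sanctions satisfying (L) prevents this outcome.

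## III. Conclusions

The erosion that CCDZ simulate survives, under explicit conditions, when regions foresee it. In our heterogeneous economy it can become strong enough that accurate knowledge of a catastrophe hastens the catastrophe. The source of the problem is that the coalition sets its price after membership is determined. This points toward commitment to moderate targets, as proposed in a static setting by Finus and Maus (2008).

The results have limits. We do not treat transfers, repeated tipping, or finitely many heterogeneous regions. Uniqueness in Theorem 1 is within the regular symmetric class. In the heterogeneous economy, incentive rates do not vary with coalition size, and we do not rank the climate states below $T^*$.

## Appendix A: Analytical Characterization

We rescale temperature so that $\lambda=1$, which leaves $\chi\underline T$ unchanged. The symbol $H'$ denotes the right derivative. The letters $k$ and $K$ denote positive constants that may change between lines.

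### A.1. The Differential Equations

Suppress the region index. We have $\Delta'=p^{\rm tip}-p^{\rm pre}$, and (1) gives
$$(y^{\rm no})'=rp^{\rm no}-D',\qquad (y^{\rm tip})'=rp^{\rm tip}-(1+\ell)D', \tag{A1}$$
$$(y^{\rm pre})'=rp^{\rm pre}-D'-H'\Delta-H(p^{\rm tip}-p^{\rm pre}),\qquad \Delta=\frac{y^{\rm tip}-y^{\rm pre}+\ell D}{r+H}. \tag{A2}$$
Conversely, if functions $y^J,p^J$ satisfy (A1) and (A2), then the functions $V^J$ defined by (1) satisfy $-(V^J)'=p^J$. For the state "pre," this follows by differentiating $(r+H)\Delta$.

Put $R=\ell D/(r+H)$ and $\psi=y^{\rm tip}-y^{\rm pre}$. Subtracting (A2) from (A1) gives
$$\psi'=(r+H)(p^{\rm tip}-p^{\rm pre})+\frac{H'}{r+H}\psi-(r+H)R'. \tag{A3}$$
By convexity, $D/T$ is positive and nondecreasing on $[T_0,\infty)$, and $D'\ge D/T$. Under (H), $T/(r+H)$ is nondecreasing. Hence (H) implies $R'\ge0$, with strict inequality under Assumption 2.

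We use three elementary facts. The first is a form of the antifunnel theorem (Hubbard and West 1991).

**Fact 1.** *Let $G(T,y)$ be piecewise continuous in $T$ and Lipschitz in $y$, locally uniformly in $T$. Let $y^-\le y^+$ be locally Lipschitz barriers, meaning that $(y^-)'\ge G(T,y^-)$ and $(y^+)'\le G(T,y^+)$. Then $y'=G(T,y)$ has a solution between them on $[T_0,\infty)$.*

*Proof.* Solve backward from $y(N)=y^-(N)$. By scalar comparison the solution stays between the barriers on $[T_0,N]$. Let $N\to\infty$ and apply the Arzelà–Ascoli theorem. ∎

**Fact 2.** *Let $v$ be locally Lipschitz with polynomial growth, and let $v'=\Omega v-f$. Suppose that $\Omega$ is locally bounded with $\inf\Omega>0$, and that $f$ is nonnegative or has polynomial growth. Then*
$$v(T)=\int_T^\infty e^{-\int_T^\theta\Omega}f(\theta)\,d\theta.$$

*Proof.* Integrate the derivative of $e^{-\int_T^\theta\Omega}v(\theta)$. The boundary term at infinity vanishes. ∎

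**Fact 3.** *Let $z$ be locally Lipschitz, and let $z'$ have almost everywhere the sign of a right-continuous function $\Phi$. Suppose that $\Phi$ is nonincreasing on every closed interval on which $z$ is nonincreasing. If $\Phi(T_1)<0$, then $\Phi\le\Phi(T_1)$ on $[T_1,\infty)$.*

*Proof.* Let $[T_1,T_2)$ be the maximal interval on which $\Phi<0$. On its closure $z$ decreases, so $\Phi\le\Phi(T_1)$ there. A finite $T_2$ would contradict right-continuity. ∎

### A.2. Proof of Lemma 1

With $m$ members, each member emits $[\alpha-mp/(1+\tau_m)]/\beta$ and each nonmember emits $(\alpha-p)/\beta$. Global emissions are $(n\alpha-B_mp)/\beta$, where $B_m=e_m+n-m$. The stage payoffs $I_m$ of a member and $O_m$ of a nonmember satisfy
$$2\beta I_m=(1+\tau_m)\alpha^2-2n\alpha p+(2B_m-e_m)p^2,\qquad 2\beta O_m=\alpha^2-2n\alpha p+(2B_m-1)p^2.$$
Therefore
$$2\beta(I_m-O_{m-1})=\tau_m\alpha^2-\Lambda_mp^2. \tag{A4}$$

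*Part 1.* Since $\Lambda_2=3-e_2<0$, size 1 is never stable and size 2 is always internally stable. For $m\ge3$, the inequality $\tau_{m-1}<\tau_m$ gives
$$\Lambda_m>\frac{(m-1)(m-3)}{1+\tau_m}\ge0. \tag{A5}$$
On $[0,n]$, the function $e(z)=z^2/(1+\bar\tau z/n)$ satisfies $e'(z)\ge1.8z$ and $e''\le2$. So $\nu_m=e_m-e_{m-1}$ satisfies $\nu_m\ge0.9(2m-1)$ for $m\ge3$, and $\nu_{m+1}\le\nu_m+2$ for $3\le m<n$. We have $\Lambda_{m+1}-\Lambda_m=2\nu_m-\nu_{m+1}$ and $\Lambda_m\le(m-1)^2-\nu_m+1$. Hence
$$m\Lambda_{m+1}-(m+1)\Lambda_m\ge(m+1)\nu_m-m^2-2>0.$$
Thus $\Lambda_m/m$ strictly increases and $\hat p_m$ strictly decreases. Equation (A4) now identifies the stable sizes.

For $m\ge4$, (A5) also gives
$$\Big(\frac{m\hat p_m}{1+\tau_m}\Big)^2\le\frac{m^2\bar\tau\alpha^2}{(m-1)(m-3)}\le\frac{16}{3}\bar\tau\alpha^2<\frac{\alpha^2}4. \tag{A6}$$
In particular, $\hat p_n<1.04\,\alpha/8<\bar p$.

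*Part 2.* Since $nh_m=mI_m+(n-m)O_m$,
$$n(h_m-h_{m-1})=(m-1)(I_m-I_{m-1})+(n-m)(O_m-O_{m-1})+(I_m-O_{m-1}).$$
The last term vanishes at $\hat p_m$. Because $\nu_m>2$, we have
$$2\beta(I_m-I_{m-1})=(\tau_m-\tau_{m-1})\alpha^2+(\nu_m-2)p^2>0,\qquad \beta(O_m-O_{m-1})=(\nu_m-1)p^2>0.$$

*Part 3.* In a stable coalition with $p\le\bar p$, no region abates more than $\alpha/(2\beta)$. This follows from $p\le\alpha/6$ when $m\le3$ and from (A6) when $m\ge4$. Hence $B_mp\le n\alpha/2$. The coefficient of $p^2$ in $2\beta h_m$ is $2B_m-(me_m+n-m)/n$, which is at most $(2-1/n)B_m$. Wherever size $m$ is stable,
$$2\beta h_m'(p)\le-2n\alpha+(2-1/n)n\alpha=-\alpha.$$

Now raise $p$ from $0$ to $\bar p$, pausing at each $\hat p_m$ to move probability continuously from size $m$ to size $m-1$. This visits each admissible pair once. By the last inequality and part 2, the expected payoff falls continuously and strictly along the way. The stated properties follow, and $\mathcal P$ has Lipschitz constant $2\beta/\alpha$. ∎

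### A.3. Price Rules in the Heterogeneous Economy

Assumption 2 holds in this subsection. It implies $kT\le D_i'\le KT$ uniformly in $i$.

We write the argument for the state "pre." We take as given post-tipping values generated by a continuous price rule and satisfying
$$kT\le p_i^{\rm tip}\le KT,\qquad 0\le y_i^{\rm tip}+b_i\le KT. \tag{A7}$$
The states "no" and "tip" are the special cases $H\equiv0$, with damages $D_i$ and $(1+\ell)D_i$ respectively. In those cases (A7) is not needed. Appendix B.3 solves them first and verifies (A7).

**Bounds.** Fix any measurable rule $c$. Put $\omega=(r+H)/Q(c)$ and $\Omega=\omega+H'/(r+H)$. The rule generates the payoffs
$$V_i(T)=\int_T^\infty e^{-\int_T^\theta\omega}\;\frac{s_i(c)-D_i+HV_i^{\rm tip}}{Q(c)}\,d\theta.$$
These are locally Lipschitz, have polynomial growth, and satisfy $p_i=(s_i(c)+y_i)/Q(c)$ almost everywhere. Substituting into (A2) gives
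$$(y_i+b_i)'=\Omega(y_i+b_i)-f_i, \tag{A8}$$
where
$$f_i=\omega(b_i-s_i)+\frac{H'}{r+H}\big(b_i+y_i^{\rm tip}+\ell D_i\big)+D_i'+Hp_i^{\rm tip}.$$
Every term of $f_i$ is nonnegative. Also $(r+H)/A\le\Omega\le K(r+H)$, and $TH'/(r+H)$ is bounded. Hence $kT\le f_i/\Omega\le KT$.

By Fact 2, $y_i(T)+b_i$ is the average of $f_i/\Omega$ under a probability density on $[T,\infty)$ whose mean is at most $T+A/r$. Therefore
$$kT\le y_i(T)+b_i\le KT, \tag{A9}$$
uniformly over regions and rules.

**The current price.** For a continuous profile $y=(y_i)$ with $y_i\ge-b_i$, define
$$F(c,y)=cQ(c)-\int_0^{x(c)}(s_i(c)+y_i)\,di=cA+\int_0^1s_i(c)\,di-\int_0^{x(c)}(2b_i+y_i)\,di.$$
Condition (3) says that $F(c(T),y(T))=0$. We have $F(0,y)\le0<F(\kappa_0,y)$. Except at the kink $c=\kappa_1$,
$$\partial_cF=Q(c)+(2b_x+y_x)\,|x'(c)|\ge(1-\varepsilon)A,\qquad x=x(c). \tag{A10}$$
So $F(\cdot,y)$ has a unique zero $C(y)<\kappa_0$. The map $C$ is nondecreasing, and it is Lipschitz in the supremum norm.

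The function $cA+\int_0^1s_i(c)\,di$ is continuous and positive on $[0,\kappa_0]$. For any profile satisfying (A9), the second expression for $F$ therefore gives
$$k/T\le x(C(y))\le K/T. \tag{A11}$$
Two such profiles satisfy
$$|C(y)-C(\tilde y)|\le K\|y-\tilde y\|_\infty/T^2. \tag{A12}$$
Indeed, $|F(C(\tilde y),y)|\le K\|y-\tilde y\|_\infty/T$ by (A11), so it suffices to show that $\partial_cF\ge kT$ between the two zeros. On bounded ranges of $T$, this follows from (A10). For large $T$, both zeros exceed $\kappa_1$ by (A11). There $|x'|$ is bounded away from zero, and the claim follows from (A9) and (A10).

**Existence.** Let $y[c]$ be the profile generated by the rule $c$, and set $(\Gamma c)(T)=C(y[c](T))$. Equilibria are exactly the rules that agree almost everywhere with a fixed point of $\Gamma$.

By (A8) and (A9), the functions $\Gamma c$ are Lipschitz on compact intervals, uniformly in $c$. By Fact 2 and dominated convergence, $\Gamma$ is continuous on the set of continuous rules under locally uniform convergence. Its image is relatively compact by the Arzelà–Ascoli theorem. The Schauder–Tychonoff theorem then gives a fixed point in every nonempty closed convex set of continuous rules that $\Gamma$ maps into itself. In particular, an equilibrium exists.

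**Uniqueness.** Let $c$ and $\tilde c$ be fixed points, and put $\zeta(T)=\|y(T)-\tilde y(T)\|_\infty\le KT$. With $\Omega$ formed from $c$,
$$(y_i-\tilde y_i)'=\Omega(y_i-\tilde y_i)+(r+H)\left[\frac{s_i(c)+\tilde y_i}{Q(c)}-\frac{s_i(\tilde c)+\tilde y_i}{Q(\tilde c)}\right].$$
The bracket is at most $KT|c-\tilde c|$ in absolute value, and hence at most $K\zeta/T$ by (A12). Fact 2 gives
$$\zeta(T)\le Z(T):=\int_T^\infty e^{-\int_T^\theta\Omega}\,\Omega(\theta)\,\frac{K\zeta(\theta)}{\theta}\,d\theta.$$
The function $Z$ is bounded, and $Z'=\Omega(Z-K\zeta/T)\ge\Omega(1-K/T)Z$. If $Z$ were positive anywhere, it would remain positive and eventually grow exponentially. Thus $Z\equiv0$ and $c=\tilde c$.

**A monotonicity criterion.** In equilibrium, define $\Phi(T)=\int_0^{x(c(T))}y_i'(T)\,di$, using right derivatives. This function is right-continuous, and $F(c(T),y(T+h))=-h\Phi(T)+o(h)$ as $h\downarrow0$. Since $\partial_cF$ is locally bounded and bounded away from zero, $c'$ has the sign of $\Phi$ wherever it exists. We claim:

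(M) *If $\Phi$ is strictly decreasing on every closed interval on which $c$ is nonincreasing, then $c$ is strictly increasing.*

If $\Phi(T_1)<0$, Fact 3 shows that $c$ decreases from $T_1$ onward. This contradicts $c\to\kappa_0$, which follows from (A11). So $c$ is nondecreasing. It cannot be constant on an interval, since $\Phi$ would then be both zero and strictly decreasing there.

## Appendix B: Proofs of the Main Theorems

### B.1. Proof of Theorem 1

By Lemma 1 and Appendix A.1, regular equilibria correspond to solutions of (A1) and (A2) that have $p^J=\mathcal P(y^J)$ and stay in $[y_0,y_1]$. Then $m^J=M(y^J)$, and the asserted regularity follows. Extend $\mathcal P$ by constants outside $[y_0,y_1]$.

*The states without hazard.* The constants $y_0$ and $y_1$ are barriers for $y'=r\mathcal P(y)-D'$, since $0<D'<r\bar p$. Fact 1 gives a solution $y^{\rm no}$. Next, $y^{\rm no}$ and $y_1$ are barriers for the post-tipping equation. This gives a solution $y^{\rm tip}\ge y^{\rm no}$.

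Any bounded solution of either equation is nondecreasing. Otherwise Fact 3, with $\Phi=y'$, would force $y\to-\infty$. Its limit therefore solves $\mathcal P(y)=d/r$ or $\mathcal P(y)=(1+\ell)d/r$ respectively, and by Assumption 1 each equation has only one root. The distance between two solutions is nondecreasing, because $\mathcal P$ is nondecreasing, and it tends to zero. So the solutions are unique.

*The pre-tipping state.* Equation (A2) is $y'=G(T,y)$, with
$$G(T,y)=r\mathcal P(y)-D'-\frac{H'}{r+H}\big(y^{\rm tip}-y+\ell D\big)-H\big(p^{\rm tip}-\mathcal P(y)\big). \tag{B1}$$
Since $y^{\rm no}\le y^{\rm tip}$, we have $G(T,y^{\rm no})\le(y^{\rm no})'$. Under (H),
$$G(T,y^{\rm tip})=(y^{\rm tip})'+(r+H)R'\ge(y^{\rm tip})'.$$
Fact 1 gives a solution with $y^{\rm no}\le y^{\rm pre}\le y^{\rm tip}$. Applying $M$ gives the ordering in part 2.

For two bounded solutions, (B1) implies $|y-\tilde y|'\ge H'|y-\tilde y|/(r+H)$. Thus $|y-\tilde y|/(r+H)$ is nondecreasing. It tends to zero, so $y=\tilde y$. This argument does not use (H).

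*Part 1.* It remains to treat the state "pre." The ordering shows that $\Delta>0$ and $\Delta'=p^{\rm tip}-p^{\rm pre}\ge0$, so $H'\Delta$ is nondecreasing. On an interval where $y^{\rm pre}$ is nonincreasing, $p^{\rm pre}$ is nonincreasing and $H(p^{\rm tip}-p^{\rm pre})$ is nondecreasing. The right side of (A2) is therefore nonincreasing there. Fact 3 and boundedness imply that $y^{\rm pre}$ is nondecreasing. Since temperature rises over time, the statement about sample paths in part 2 follows.

*Part 3.* Raising $\ell$ raises $y^{\rm tip}$ weakly, because the old solution is a lower barrier for the new equation. Raising $\chi$ raises $H$ and $H'/(r+H)$ weakly. By (B1), either change weakly lowers $G$ along the old $y^{\rm pre}$. The old $y^{\rm pre}$ and the new $y^{\rm tip}$ are therefore barriers for the new equation. Fact 1 and uniqueness give the result.

*Necessity of (H).* Suppose that $\chi\underline T>r$. Let $d^*=r\hat p_n/(1+\ell)$, and take $D(T)=d\cdot T$ with $d\in[d^*/2,d^*)$. Assumption 1 holds, $m^{\rm tip}\equiv n$, and $y^{\rm tip}\equiv-h_n((1+\ell)d/r)$. For $T>\underline T$,
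$$G(T,y)=(r+H)\big(\mathcal P(y)-p^{\rm tip}\big)+\frac{\chi(y-y^{\rm tip})}{r+H}-\frac{\ell d(\chi\underline T-r)}{r+H}.$$
So $y^{\rm tip}$ is now a lower barrier. Since $\bar p-p^{\rm tip}\ge\bar p-\hat p_n>0$, the constant $y_1$ is an upper barrier on $[T_0,\infty)$ for some $T_0>\underline T$ independent of $d$. A regular equilibrium thus exists, and it is unique by the arguments above.

The gap $\delta=y^{\rm pre}-y^{\rm tip}$ is nonnegative. It satisfies $\delta'\le K\delta-k$ on $[T_0,T_0+1]$, with constants independent of $d$. Hence $\delta(T_0)\ge k(1-e^{-K})/K$. As $d\uparrow d^*$, we have $y^{\rm tip}\uparrow-h_n(\hat p_n)$. For $d$ near $d^*$ it follows that $y^{\rm pre}(T_0)>-h_n(\hat p_n)$, so $m^{\rm pre}(T_0)<n$. ∎

### B.2. Proof of Theorem 2

By the construction in Appendix A.2, $m-1<M(y)<m$ exactly when
$$-h_m(\hat p_m)<y<-h_{m-1}(\hat p_m),$$
and $\mathcal P=\hat p_m$ on this range. The continuous nondecreasing function $y^J$ crosses the range on a single temperature interval. On that interval, (A1), (A2), and Appendix B.1 give $(y^J)'\le r\hat p_m$. This yields the bound on its length once $\lambda$ is restored.

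Across the interval, the probability of size $m$ falls monotonically from one to zero. Emissions under size $m-1$ exceed those under size $m$ by $(B_m-B_{m-1})\hat p_m/\beta=(\nu_m-1)\hat p_m/\beta>0$. ∎

### B.3. Proof of Theorem 3

Appendix A.3 gives existence and uniqueness in the states "no" and "tip." In the state "no," (A1) and (3) give
$$\Phi=rc-\int_0^{x(c)}D_i'\,di.$$
In the state "tip," the integral is multiplied by $1+\ell$. Where $c$ is nonincreasing, $x(c)$ is positive and nondecreasing. Each $D_i'$ is positive and strictly increasing, so $\Phi$ is strictly decreasing there. Criterion (M) proves part 2.

For any rule in these two states, let $T_t$ be the temperature path from $T$ and $Q_t$ the emissions along it. Define
$$w_i=r\int_0^\infty e^{-rt}[D_i(T_t)-D_i(T)]\,dt=\int_0^\infty e^{-rt}D_i'(T_t)Q_t\,dt,\qquad \bar s_i=r\int_0^\infty e^{-rt}s_i(c(T_t))\,dt.$$
Then
$$y_i^{\rm no}=w_i^{\rm no}-\bar s_i^{\,\rm no},\qquad y_i^{\rm tip}=(1+\ell)w_i^{\rm tip}-\bar s_i^{\,\rm tip}. \tag{B2}$$
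In equilibrium the price increases, so $\bar s_i\le s_i(c(T))$, and $\bar s_i=0$ for nonmembers. Consequently $Qp_i=s_i+y_i\ge w_i\ge kT$ in both states. Together with (A9), this proves (A7).

Appendix A.3 now gives existence and uniqueness in the state "pre," and (A11) gives part 1.

For part 3, $c^{\rm no}\to\kappa_0>c^*$, so $T^*$ is finite. If $T<T^*$, then $\Phi\ge0$ implies
$$rc^*>rc^{\rm no}(T)\ge\int_0^{x^{\rm no}(T)}D_i'\,di\ge\int_0^{x(c^*)}D_i'\,di.$$
This is the contrapositive of the stated sufficient condition. ∎

### B.4. Proof of Theorem 4

Temperature only rises, so the equilibrium restricted to $[T^*,\infty)$ is the unique equilibrium on that domain. We work there. All prices below are at least $c^*$, so a higher price means strictly higher emissions. By Appendix A.3, any nonempty closed convex set of continuous rules preserved by $\Gamma$ contains the equilibrium.

*Step 1: $c^{\rm tip}\ge c^{\rm no}$.* Take a post-tipping rule $c\ge c^{\rm no}$. From any starting point its temperature path satisfies $T_t\ge T_t^{\rm no}$. Hence $c(T_t)\ge c^{\rm no}(T_t)\ge c^{\rm no}(T_t^{\rm no})$. It follows that $w_i\ge w_i^{\rm no}$ and $\bar s_i\le\bar s_i^{\,\rm no}$. By (B2), $y[c]\ge y^{\rm no}$, so $\Gamma c\ge c^{\rm no}$. Therefore $c^{\rm tip}\ge c^{\rm no}$, and also $w_i^{\rm tip}\ge w_i^{\rm no}$.

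*Step 2: aggregate shadow costs.* Write $P^J(z,T)=\int_0^zp_i^J(T)\,di$. A region $i>x^{\rm no}(T)$ is a nonmember in both states without hazard. By (B2) and (L),
$$p_i^{\rm tip}\ge\frac{(1+\ell)w_i^{\rm no}}{A}\ge\frac{w_i^{\rm no}}{(1-\varepsilon)A}\ge p_i^{\rm no}.$$
Since every $p_i^{\rm tip}$ is positive, we also have $P^{\rm tip}(x^{\rm no},T)\ge c^{\rm tip}\ge c^{\rm no}=P^{\rm no}(x^{\rm no},T)$. Thus
$$P^{\rm tip}(z,T)\ge P^{\rm no}(z,T)\qquad\text{for }z\ge x^{\rm no}(T). \tag{B3}$$

*Step 3: proof of part 1.* Take any continuous pre-tipping rule with $c^{\rm no}\le c\le c^{\rm tip}$. Let $y_i$, $p_i$, and $\Delta_i$ be generated by it. We show that $c^{\rm no}<\Gamma c<c^{\rm tip}$.

For the upper bound, put $\psi_i=y_i^{\rm tip}-y_i$. Then
$$Q(c)p_i=s_i(c)+y_i\ge s_i(c^{\rm tip})+y_i^{\rm tip}-\psi_i=Q^{\rm tip}p_i^{\rm tip}-\psi_i\ge Q(c)p_i^{\rm tip}-\psi_i.$$
By (A3), $\psi_i'\le\Omega\psi_i-(r+H)R_i'$. Condition (H) gives $R_i'>0$, so $\psi_i>0$ by Fact 2. Hence $F(c^{\rm tip},y)>0$, which means that $\Gamma c<c^{\rm tip}$. By (A2), we also obtain $\Delta_i>0$.

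For the lower bound, fix $T_1$ and put $z=x^{\rm no}(T_1)$. Since $x^{\rm no}$ is nonincreasing, (B3) holds for this $z$ at all $T\ge T_1$. On that range define $\delta=\int_0^z(y_i-y_i^{\rm no})\,di$ and $P=\int_0^zp_i\,di$, and abbreviate $P^{\rm no}=P^{\rm no}(z,T)$. Equations (A1), (A2), and (B3) give
$$\delta'\le(r+H)(P-P^{\rm no})-H'\int_0^z\Delta_i\,di.$$
Since $s_i(c)\le s_i(c^{\rm no})$ and $P^{\rm no}>0$,
$$Q(c)P\le Q^{\rm no}P^{\rm no}+\delta\le Q(c)P^{\rm no}+\delta.$$
Thus $\delta'\le\omega\delta-H'\int_0^z\Delta_i\,di$, and Fact 2 gives $\delta(T_1)>0$. Then $F(c^{\rm no}(T_1),y(T_1))=-\delta(T_1)<0$, so $(\Gamma c)(T_1)>c^{\rm no}(T_1)$.

The fixed point $c^{\rm pre}$ therefore satisfies $c^{\rm no}<c^{\rm pre}<c^{\rm tip}$. On $[c^*,\kappa_0]$, $x$ is strictly decreasing and $Q$ is strictly increasing. This proves part 1.

*Step 4: proof of part 2.* Draw one unit exponential variable $\xi$. Let each world tip when its cumulative hazard $\int_0^tH(T_s)\,ds$ reaches $\xi$. This gives each world its correct law. Let $t_1$ be the tipping date in the warned world, and mark the unwarned world with tildes.

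Until either world tips, $Q^{\rm pre}>Q^{\rm no}$ implies $T_t>\tilde T_t$ for $t>0$. The warned world's cumulative hazard is therefore strictly larger once it is positive. So $t_1<\tilde t_1$ almost surely.

Between these dates the two temperatures move at speeds $Q^{\rm tip}(\cdot)$ and $Q^{\rm no}(\cdot)$, with $Q^{\rm tip}>Q^{\rm no}$. After $\tilde t_1$ they follow the same autonomous equation. Hence $T_t>\tilde T_t$ for all $t>0$.

Before $\tilde t_1$, the warned world's price is at least $c^{\rm no}(T_t)\ge c^{\rm no}(\tilde T_t)$. Afterward it is $c^{\rm tip}(T_t)\ge c^{\rm tip}(\tilde T_t)$. Every region's benefit $s_i$ is thus weakly lower in the warned world at all dates. Its damages are strictly higher, because temperature is strictly higher and tipping comes earlier.

*Step 5: proof of part 3.* We first show that, for fixed $z\ge x^{\rm tip}(T_1)$, the function $P^{\rm tip}(z,\cdot)$ is nondecreasing on $[T_1,\infty)$. In this calculation all quantities refer to the state "tip," and primes denote derivatives in $T$. We have
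$$P^{\rm tip}(z,T)=c+\frac1Q\int_x^zy_i\,di,\qquad y_i=(1+\ell)w_i\quad\text{for }i\ge x.$$
Emissions and marginal damages increase along the path, so $w_i\ge QD_i'/r$. By (A1), $y_i'\ge0$ for $i\ge x$. Also $c'\ge0$, and $Q'\le cg_x|x'|=\varepsilon(\alpha_x/\beta_x)|x'|$ because $c=\kappa_x$. Therefore
$$Q\,\partial_TP^{\rm tip}\ge(1+\ell)\,|x'|\left[w_x-\frac{\varepsilon\,\alpha_x/\beta_x}{(1-\varepsilon)A}\int_0^1w_i\,di\right].$$
Integrating (S) along the path, with weight $e^{-rt}Q_t\int_0^1D_j'(T_t)\,dj$, shows that the bracket is nonnegative.

Now let $c=c^{\rm pre}$ and $x=x^{\rm pre}$. By (A2) and (3),
$$\Phi=rc-\int_0^xD_i'\,di-H'\int_0^x\Delta_i\,di-H\big[P^{\rm tip}(x,T)-c\big].$$
Consider an interval on which $c$ is nonincreasing, so that $x$ is nondecreasing. Since $x>x^{\rm tip}$, we have $P^{\rm tip}(x,T)\ge c^{\rm tip}>c$. The last bracket is therefore positive. It is also nondecreasing, because $P^{\rm tip}$ is nondecreasing in both arguments on the relevant range. Moreover,
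$$\frac{d}{dT}\int_0^x\Delta_i\,di=x'\Delta_x+P^{\rm tip}(x,T)-c\ge0.$$
Finally, $\int_0^xD_i'\,di$ is strictly increasing. So $\Phi$ is strictly decreasing on the interval, and (M) shows that $c^{\rm pre}$ is strictly increasing.

Along any sample path beyond $T^*$, the price thus rises strictly before tipping, jumps upward when tipping occurs, and rises strictly afterward. It remains in $[c^*,\kappa_0)$, so membership strictly falls and emissions strictly rise. ∎
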